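# A Tight Square-Root Additive Error for the Bin Packing Problem with Setups When No Three Items of a Class Fit Together

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *Bin Packing Problem with Setups* (BPPS), a bin pays a setup weight and a setup cost for each class of items it contains. Baldacci et al. gave a 2-approximation algorithm and asked for stronger guarantees under structural restrictions. We determine the optimal additive error, up to a constant factor, for instances in which no three items of the same class fit in one bin. Their algorithm still has ratio 2 on these instances. Let $r$ be the bin cost and $\nu$ the least number of bins in an optimal solution. We prove that, for an absolute constant $\gamma>0$ and with weights encoded in binary, no polynomial-time algorithm guarantees cost $OPT+\gamma r\sqrt{\nu}$ on these instances unless P = NP. This holds even with zero setup costs and one common setup weight that is an arbitrarily small fraction of the capacity. We then give a deterministic polynomial-time algorithm of cost $OPT+O(r\sqrt\nu)$ under the same restriction, for arbitrary setup weights and costs. By comparison, a polylogarithmic error is attainable if no two items of a class fit together, and an error of $r\nu^{1-\varepsilon}$ is NP-hard to attain, for every fixed $\varepsilon>0$, if three may fit.

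## 1. Introduction

An instance $I$ of the *Bin Packing Problem with Setups* (BPPS) has bins of capacity $d\in\mathbb Z_{\ge1}$ and cost $r\in\mathbb Z_{\ge1}$, and a set $\mathcal I$ of $n$ items with weights $w_i\in\mathbb Z_{\ge1}$. The items are divided into classes $\mathcal I_c$, $c\in\mathcal C$. Class $c$ has a *setup weight* $s_c\in\mathbb Z_{\ge0}$ and a *setup cost* $f_c\in\mathbb Z_{\ge0}$, and $w_i+s_c\le d$ for all $i\in\mathcal I_c$. Items are listed explicitly and numbers are encoded in binary.

For $S\subseteq\mathcal I$, let $\mathcal C(S)$ be the set of classes *active* in $S$, that is, having an item in $S$. The *load* of $S$ is
$$\ell(S):=\sum_{i\in S}w_i+\sum_{c\in\mathcal C(S)}s_c .$$
A solution is a partition $\mathcal S$ of $\mathcal I$ into sets of load at most $d$, one per bin, and its cost is
$$UB(\mathcal S):=r|\mathcal S|+\sum_{S\in\mathcal S}\sum_{c\in\mathcal C(S)}f_c .$$
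We write $OPT(I)$ for the minimum cost and $\nu=\nu(I)$ for the least number of bins in a solution of that cost. We classify instances by the largest number of items of one class that fit together:
$$\kappa(I):=\max\{|S| : c\in\mathcal C,\ S\subseteq\mathcal I_c,\ \ell(S)\le d\}.$$

The BPPS was introduced by Baldacci et al. (2025a). The closest earlier work is Baldacci et al. (2025b). Their two-phase algorithm $\mathrm{TP}_{\mathcal A}$ packs every class separately with an algorithm $\mathcal A$ for the classical *Bin Packing Problem* (BPP), and then merges bins. Its ratio is exactly 2 whenever $\mathcal A$ leaves no two mergeable bins, even if $\mathcal A$ is exact. They suggest that a better guarantee requires coordination between classes, and they ask what structural restrictions, including restrictions on item weights, would allow.

The restriction $\kappa\le2$ isolates the difficulty of this coordination. Packing one class is then a matching problem, which can be solved exactly. Once the items of every class have been paired, what remains is a BPP instance, which can be solved up to a polylogarithmic number of bins. One might therefore expect a polylogarithmic error overall. We show that the optimal error is of order $\sqrt\nu$ bins.

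For the BPP, the asymptotic scheme of Fernandez de la Vega and Lueker (1981) was followed by additive errors of $O(\log^2\nu)$ (Karmarkar and Karp, 1982) and, with randomization, $O(\log\nu)$ (Hoberg and Rothvoss, 2017). Lower bounds are recent. OpenAI (2026) proves NP-hardness of every constant additive error, and Doron-Arad (2026) raises this to $\Omega(\log^*\nu)$; see also arXiv:2612.24601 on the gap of the configuration relaxation. These hardness results transfer to the BPPS, but no bound inherited from the BPP can exceed a polylogarithm unless P = NP. We know of no earlier polynomial lower bound, or sublinear upper bound, on the additive error for $\kappa\le2$.

Our algorithm builds on several known ideas. Combining two matchings along their alternating paths is used for multi-budgeted matching by Chekuri et al. (2011) and Grandoni et al. (2014). Rounding by linear algebra and then halving the undecided intervals is used for necklace splitting by Alon and Graur (2021). The grouping of prefix constraints follows Karmarkar and Karp (1982), Bohus (1990) and Eisenbrand et al. (2013). Rounding by repeated halving follows Lovász et al. (1986). We combine these tools so that no logarithmic factor is lost, and add a repair step that removes the dependence on the setup costs.

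Section 2 recalls the results we use and treats $\kappa=1$ and $\kappa=3$. Section 3 proves the lower bound for $\kappa\le2$ (Theorem 3.4), and Section 4 proves the matching upper bound (Theorem 4.7). Section 5 lists open questions.

## 2. Classical results and the neighbouring cases

Multiplying all costs by a constant does not change the problem, so an additive error must be measured in a unit of cost (Baldacci et al., 2025b, Remark 2.1). We measure it in units of $r$, as a function of $\nu$.

The *Gilmore–Gomory relaxation* of a BPP instance assigns nonnegative values to the multisets of items that fit in a bin. It minimizes the total value subject to covering every item at least once.

**Theorem 2.1** (Karmarkar and Karp, 1982). *A deterministic polynomial-time algorithm packs every BPP instance into $z+O(\log^2(z+2))$ bins, where $z$ is the optimal value of its Gilmore–Gomory relaxation.*

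Let $\tau(G)$ be the minimum size of a vertex cover of a graph $G$. We use the following consequence of the PCP theorem.

**Theorem 2.2** (see Berman and Karpinski, 1999). *There is $\varepsilon_0>0$ for which the following problem is NP-hard. Given an integer $k$ and a graph $G$ with $p$ vertices, all of degree between 1 and 3, distinguish $\tau(G)\le k$ from $\tau(G)>k+\varepsilon_0p$.*

We also use polynomial-time weighted matching (Edmonds, 1965), the knapsack FPTAS (Ibarra and Kim, 1975), and the ellipsoid method (Grötschel et al., 1988).

The cases on either side of $\kappa=2$ follow from standard arguments. We include them for comparison.

**Proposition 2.3.**

1. *If $\kappa(I)=1$, a solution of cost $OPT(I)+O(r\log^2(\nu+2))$ can be found in polynomial time.*
2. *Let $\varepsilon\in(0,1)$ be fixed. Unless P = NP, no polynomial-time algorithm guarantees cost $OPT(I)+r\nu^{1-\varepsilon}$ on all instances with $\kappa(I)\le3$.*

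*Proof.* If $\kappa(I)=1$, every item pays its own setup. The total setup cost is constant, and the instance is a BPP instance with sizes $w_i+s_c$. Theorem 2.1 gives the first claim.

For the second, take a 3-Partition instance with $3q\ge6$ integers in $(b/4,b/2)$ of total $qb$ (Garey and Johnson, 1979). Create $t=q^{\lceil1/\varepsilon\rceil}$ classes, each a copy of these integers, with $s_c=b$, $f_c=0$, $d=2b$ and $r=1$. Then $\kappa\le3$, and no two classes share a bin. The optimum is $tq$ for a yes-instance and at least $tq+t$ otherwise. Since $(tq)^{1-\varepsilon}<t$, the algorithm would distinguish the two cases. ∎

## 3. Lower bounds when no three items of a class fit together

We first check that the restriction does not help the two-phase algorithm.

**Proposition 3.1.** *If $\mathcal A$ never leaves two mergeable bins, then $\mathrm{TP}_{\mathcal A}$ has worst-case ratio 2 on instances with $\kappa\le2$, also as $\nu\to\infty$.*

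*Proof.* Let $d=4q$ and $r=1$. Take $2q$ classes with $s_c=1$ and $f_c=0$, each with two items of weights $2q-1$ and $1$. The first phase creates $2q$ bins of load $2q+1$, and no two of them can be merged. On the other hand, the items of weight $2q-1$ fit two per bin, and the other $2q$ items fit in one further bin. The item weights alone fill $q$ bins, so $OPT=\nu=q+1$. The ratio thus tends to 2. The upper bound is due to Baldacci et al. (2025b). ∎

We now construct instances that are hard for every polynomial-time algorithm. Each vertex of a graph becomes a class with two useful pairings. In the first, every pair leaves room for one more item, called a filler. In the second, one pair leaves no such room, but every other pair leaves slightly more. Each edge needs this additional room from at least one endpoint. Different edges use geometrically separated scales, which prevents a surplus at one edge from making up for a shortage at another.

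Let $G$ have $p$ vertices, all of degree between 1 and 3, and edges numbered $1,\dots,q$. Set
$$L:=2p,\qquad R:=7L,\qquad A:=R^{q+1},\qquad P:=2Lq,$$
and choose an integer $U\ge14A$. The instance $I_G$ has
$$d=5U+5A,\qquad r=1,\qquad s_c=12A\ \text{ and }\ f_c=0\quad\text{for every class }c.$$

*Main items.* For a vertex $v$, let $T=L\deg(v)$. Let $e_1\le\dots\le e_T$ list the edges incident to $v$, each repeated $L$ times, and put $\xi_i:=2\sum_{j\le i}R^{e_j}$. The class of $v$ consists of items $a_1,\dots,a_T,b_1,\dots,b_T$ with
$$w(a_i)=2U-A+\xi_i,\qquad w(b_i)=2U-6A-\xi_i-R^{e_i}.$$
We call $e_i$ the *label* of $b_i$. The dependence on $v$ is omitted from the notation.

*Fillers.* For each edge $e$, there are $L$ fillers of *demand* $R^e$ and $L$ fillers of demand $3R^e$. A filler of demand $\delta$ forms a class by itself and has weight $U-12A+\delta$. Its load is therefore $U+\delta$.

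In total, there are $P$ $a$-items, $P$ $b$-items and $P$ fillers. Each edge is the label of exactly $2L$ $b$-items. All demands lie strictly between $0$ and $A$. Since $T\le3L$ and the labels are non-decreasing,
$$\xi_i+R^{e_i}\le(6L+1)R^{e_i}<R^{e_i+1}\le A. \tag{1}$$

For $a_j$ and $b_i$ in the same class, define the *room* $\sigma(j,i):=R^{e_i}+\xi_i-\xi_j$. Then $\ell(\{a_j,b_i\})=d-U-\sigma(j,i)$. This pair always fits in a bin, since $\sigma(j,i)>-A$. A filler of demand $\delta$ can join it if and only if $\delta\le\sigma(j,i)$. We have
$$\sigma(i,i)=R^{e_i},\qquad \sigma(i-1,i)=3R^{e_i},\qquad \sigma(j,i)<0\ \text{ for }j>i,\qquad \sigma(j,i)<R^{e_i+1}\ \text{ for all }j. \tag{2}$$
The third relation holds because $\xi_j-\xi_i\ge2R^{e_{i+1}}\ge2R^{e_i}$ for $j>i$. The fourth follows from (1).

Give each main item *score* 2 and each filler score 1, so that the total score is $5P$. Call a bin *standard* if it consists of an $a$-item, a $b$-item of the same class, and a filler.

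**Lemma 3.2.** *Every feasible bin of $I_G$ has score at most 5; in particular, $\kappa(I_G)=2$. A bin of score 5 is standard, or consists of five fillers, or consists of a filler and two $b$-items of one class. Any five fillers fit in a bin.*

*Proof.* By (1), every main item has weight greater than $2U-7A$, and every $a$-item has weight greater than $2U-A$. Every filler has load strictly between $U$ and $U+A$, so five fillers fit. The same bounds give the following table.

| Contents | Load exceeds |
|---|---|
| three main items | $6U-9A$ |
| two main items and two fillers | $6U-2A$ |
| one main item and three fillers | $5U+5A$ |
| six fillers | $6U$ |
| two main items of different classes and a filler | $5U+10A$ |
| two $a$-items and a filler | $5U+10A$ |

Since $U\ge14A$, all these sets are infeasible. The first four rows exclude scores above 5. The third, fifth and sixth rows leave only the stated bins of score 5. ∎

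The optimal value of $I_G$ can now be computed exactly.

**Proposition 3.3.** $OPT(I_G)=P+\lceil\tau(G)/5\rceil$.

*Proof.* Let $C$ be a minimum vertex cover. For $v\notin C$, form the pairs $\{a_i,b_i\}$. For $v\in C$, form the pairs $\{a_{i-1},b_i\}$, $2\le i\le T$, and the pair $\{a_T,b_1\}$. Put each of these $P$ pairs in its own bin.

For each edge $e$, select an endpoint in $C$. Assign the $L$ fillers of demand $3R^e$ bijectively to the $b$-items of label $e$ at that endpoint. Assign the $L$ fillers of demand $R^e$ to those at the other endpoint. By (2), every filler fits in the bin of its $b$-item, except for the fillers assigned to $b_1$ at a vertex of $C$. These $\tau(G)$ fillers fit in $\lceil\tau(G)/5\rceil$ further bins. This proves the upper bound.

For the lower bound, consider a solution with $P+\Delta$ bins and suppose that $5\Delta<\tau(G)$. Call a bin *deficient* if its score is below 5. The total score is $5P$, so $\Delta\ge0$ and at most $5\Delta$ bins are deficient. They contain at most $10\Delta$ main items.

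Let $C$ be the set of vertices having an item in a deficient bin. A vertex class has an even number of items, and each bin of score 5 contains zero or two of them. Every vertex of $C$ therefore has at least two items in deficient bins. Hence $|C|\le5\Delta<\tau(G)$, and some edge $e$ has no endpoint in $C$.

Consider an endpoint of $e$. By Lemma 3.2, all its $a$-items lie in standard bins. Since it has equally many $a$-items and $b$-items, so do all its $b$-items. By (2), each of its pairs $\{a_j,b_i\}$ has $j\le i$. The identity is the only permutation with this property, so $j=i$ in every pair. Thus all $2L$ $b$-items of label $e$ lie in pairs of room exactly $R^e$.

There are $L+2L(q-e)$ fillers of demand at least $3R^e$. Suppose that one of them lies in a standard bin. The $b$-item in that bin cannot have label $e$, by the previous paragraph. It cannot have a smaller label either, since the room would then be below $R^e$ by (2). Only $2L(q-e)$ $b$-items have a larger label. Hence at least $L$ fillers lie outside standard bins.

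On the other hand, every $a$-item outside a standard bin lies in a deficient bin. There are therefore at least $P-10\Delta$ standard bins, and at most $10\Delta$ fillers lie outside them. This gives
$$2p=L\le10\Delta<2\tau(G)\le2p,$$
a contradiction. Thus $\Delta\ge\lceil\tau(G)/5\rceil$. ∎

We can now state the main lower bound.

**Theorem 3.4.** *There is an absolute constant $\gamma>0$ such that, unless P = NP, no polynomial-time algorithm returns a solution of cost at most*
$$OPT(I)+\gamma\,r\sqrt{\nu(I)}$$
*for every instance with $\kappa(I)\le2$. For every fixed $\eta>0$, this remains true for instances with $r=1$, zero setup costs, and one common setup weight of at most $\eta d$.*

*Proof.* Let $\gamma:=\varepsilon_0/15$, with $\varepsilon_0$ as in Theorem 2.2. Given $G$, build $I_G$ with $U=14\lceil1/\eta\rceil A$, so that $s_c\le\eta d$. Since $q\le3p/2$, we have $P=4pq\le6p^2$. The instance has $3P$ items, and its numbers have $O(p\log p)$ bits. It can therefore be built in polynomial time.

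By Proposition 3.3, $\nu(I_G)\le7p^2$. A solution of cost $Z$ with the stated guarantee thus satisfies
$$\tau(G)\le5(Z-P)\le\tau(G)+4+5\sqrt7\,\gamma p\le\tau(G)+4+14\gamma p .$$
For $p\ge60/\varepsilon_0$, the right-hand side is at most $\tau(G)+\varepsilon_0p$. Comparing $5(Z-P)$ with $k+\varepsilon_0p$ then solves the problem of Theorem 2.2. Smaller graphs are solved by enumeration. ∎

Theorem 3.4 uses only setup weights. Setup costs alone have the same effect.

**Remark 3.5.** The lower bound also holds with $s_c=0$ and $f_c=r=1$ for all classes. Make these changes in $I_G$, add $6A$ to the weight of every main item, and add $12A$ to the weight of every filler. The loads of fillers and of same-class pairs do not change. A set of score at least 6 weighs more than $6U-3A>d$, so scores are still at most 5.

Consider a solution with $P+\Delta$ bins and $2P+\Gamma$ class activations. Then $\Delta,\Gamma\ge0$, and exactly $2\Gamma$ main items are the only item of their class in their bin. Each vertex class has an even number of such items. Let $C$ consist of the vertices having such an item or a pair without a filler. Then $|C|\le\Gamma+5\Delta$, and at most $2\Gamma+10\Delta$ $a$-items lie outside standard bins. All items of a vertex outside $C$ lie in standard bins.

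The proof of Proposition 3.3 now applies with $\Delta+\Gamma$ in place of $\Delta$. The optimum is $3P+\lceil\tau(G)/5\rceil$, attained by the same packing. The proof of Theorem 3.4 then applies with $Z-3P$ in place of $Z-P$.

## 4. Approximation via matching, rounding and repair

We now show that the order of magnitude in Theorem 3.4 can be attained. Throughout this section, $\kappa(I)\le2$. Fix an optimal solution $\mathcal S^\star$ with $\nu$ bins, and let $q^\star_c$ be the number of its bins in which class $c$ is active.

**Definition 4.1.** A *piece* is a nonempty subset of one class with load at most $d$, and is thus a singleton or a pair. A *division* of a union of classes is a partition of its items into pieces. For a collection $\Pi$ of pieces, $N_\theta(\Pi)$ is the number of its pieces with load at least $\theta$.

Divisions correspond to matchings in the graph whose edges are the two-item pieces. Let $\beta_c$ be the least number of pieces in a division of class $c$, so that $\beta_c\le q_c^\star$. We pack each piece $Q$ as a BPP item of size $\ell(Q)$. If two pieces of one class meet in a bin, the true load and setup cost can only be smaller than those we count.

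The *level* $j(c)$ of class $c$ is the least integer $j\ge0$ with $\ell(\mathcal I_c)>2^{-j-1}d$. Every piece of a class of level $j$ has load at most $2^{-j}d$. Let $n_j$ be the number of items in classes of level $j$. We use the truncated setup costs
$$g_c:=\min\{f_c,\ 6r\,2^{-j(c)}\},\qquad\text{and set}\qquad F:=\sum_{c\in\mathcal C}(f_c-g_c)\beta_c .$$
A piece of class $c$ has truncated cost $g_c$, and $g(\Pi)$ denotes the total truncated cost of $\Pi$.

A *configuration* is a set of pieces whose loads sum to at most $d$. Our relaxation has a variable $x_K$ for each configuration $K$ and a variable $y_\Pi$ for each division $\Pi$ of $\mathcal I$:
$$
\begin{aligned}
LP:=\min\quad & r\sum_Kx_K+\sum_\Pi g(\Pi)\,y_\Pi\\
\text{s.t.}\quad&\sum_{K\ni Q}x_K\ge\sum_{\Pi\ni Q}y_\Pi\qquad\text{for every piece }Q,\\
&\sum_\Pi y_\Pi=1,\qquad x,y\ge0 .
\end{aligned}\tag{3}
$$
The solution $\mathcal S^\star$ gives a feasible point, and hence
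$$LP\le r\nu+\sum_cg_cq_c^\star\le OPT(I)-F. \tag{4}$$

Algorithm 1 rounds a solution of (3), keeping some pieces in a *pool* that is packed last. Its steps are justified by the lemmas that follow.

> **Algorithm 1.** *Input:* a BPPS instance with $\kappa\le2$. *Output:* a feasible solution.
>
> 1. Compute a solution $(x,y)$ of (3) of value at most $LP+r$ (Lemma 4.3).
> 2. For each nonempty level $j$, restrict the divisions in the support of $y$ to that level, and round them to one division $\Pi_j$ (Lemma 4.5).
> 3. Move the $\lceil140\sqrt{n_j}\rceil$ largest pieces of each $\Pi_j$ to the pool, or all its pieces if there are fewer.
> 4. Pack all other pieces together by Theorem 2.1.
> 5. While a class with $f_c>g_c$ has more than $\beta_c$ pieces, reduce their number by one (Lemma 4.6).
> 6. Pack the pool into new bins by First Fit.

We begin by bounding the number of items at each level.

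**Lemma 4.2.** $\sum_j2^{-j}n_j\le8\nu$ *and* $\sum_j2^{-j}\sqrt{n_j}\le10\sqrt\nu$.

*Proof.* Call $i\in\mathcal I_c$ *heavy* if $w_i+s_c>d/3$, and *light* otherwise. A bin contains heavy items of at most two classes, and at most two items of each. There are thus at most $4\nu$ heavy items.

A class has at most two light items, since three would fit together. They contribute at most $2\cdot2^{-j(c)}<4\ell(\mathcal I_c)/d$ to the first sum. As $\sum_c\ell(\mathcal I_c)\le\nu d$, the first bound follows. It implies $n_j\le8\nu2^j$, so the second sum is at most $\sqrt{8\nu}\sum_{j\ge0}2^{-j/2}\le10\sqrt\nu$. ∎

The relaxation is solved by the approximate-separation method of Karmarkar and Karp (1982).

**Lemma 4.3.** *A solution of (3) with polynomial support and value at most $LP+r$ can be computed in polynomial time.*

*Proof.* The dual maximizes $\mu$ over prices $\pi_Q\ge0$, subject to
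$$\mu\le g(\Pi)+\sum_{Q\in\Pi}\pi_Q\quad\text{for all }\Pi,\qquad\qquad\sum_{Q\in K}\pi_Q\le r\quad\text{for all }K.$$
The first family is separated exactly by weighted matching. For the second, run the knapsack FPTAS with $\varepsilon=1/(14n)$. It either finds a violated constraint or certifies that every configuration has price at most $(1+\varepsilon)r$.

For a fixed $\mu\ge0$, run the ellipsoid method with these routines. If they accept some $\pi$, then $(\mu,\pi)/(1+\varepsilon)$ is dual feasible, because $g\ge0$. In this case $\mu\le(1+\varepsilon)LP$. Otherwise, polynomially many constraints exclude the value $\mu$. By duality, (3) restricted to the corresponding variables then has value below $\mu$.

Packing all items separately gives $LP\le7rn$. Binary search therefore finds an accepted value and a rejected value at distance at most $r/2$. The restricted program for the rejected value has optimum at most $(1+\varepsilon)LP+r/2\le LP+r$, and we solve it exactly. ∎

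The next lemma replaces the average of two divisions by a single division. It is the source of the square root.

**Lemma 4.4.** *Let $\Pi^0$ and $\Pi^1$ be divisions of the same $m\ge1$ items, whose classes have truncated costs at most $\varphi$. In polynomial time one can find a division $\Pi$ such that, for all $\theta$,*
$$N_\theta(\Pi)\le\frac{N_\theta(\Pi^0)+N_\theta(\Pi^1)}2+40\sqrt m,\qquad g(\Pi)\le\frac{g(\Pi^0)+g(\Pi^1)}2+40\varphi\sqrt m .$$

*Proof.* A piece belonging to both divisions is treated as two distinct pieces. The pairs of the two divisions form a multigraph whose components are paths and cycles. List the items component by component, in their order along each component. Every pair then joins consecutive items, except for one *closing* pair per cycle. Let each piece be *owned* by its first item in the list. An item owns at most two pieces.

Let $h\ge1$ be the least integer with $4^h\ge m$, so that $2^h\le2\sqrt m$. Extend the list to $4^h$ positions by adding positions that own nothing. We maintain a value $\chi_i\in[0,1]$ at each position, initially $1/2$. A piece owned by $i$ has *mass* $\chi_i$ if it belongs to $\Pi^1$, and mass $1-\chi_i$ if it belongs to $\Pi^0$. Let $M_\theta$ be the total mass of the pieces of load at least $\theta$, and let $W$ be the total truncated cost weighted by mass. Initially, these are the two averages in the statement.

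We first make $\chi$ integral, with few changes of value along the list. Cut the list into $2^h$ *active blocks* of $2^h$ consecutive positions. We perform a round for each $t=2^h,2^{h-1},\dots,4$. At the start of round $t$ there are at most $t$ active blocks, each of length $t$. The vector $\chi$ is constant on each of them and integral elsewhere.

The active blocks own at most $2t^2$ pieces. Sort these pieces by non-increasing load, and split them into at most $t/4$ consecutive groups of at most $8t$ pieces. Consider the linear program with one variable in $[0,1]$ per active block, giving its value of $\chi$, that minimizes $W$ while preserving the total mass of each group. The current values are feasible. Replace them by an optimal vertex.

There are at most $t/4$ equations, so at most $t/4$ blocks remain fractional. Cut each of these in half, and make the halves the active blocks of the next round. In this round $W$ has not increased. Each $M_\theta$ has increased by at most $8t$, because at most one group is split by the threshold $\theta$.

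After all rounds, at most two blocks of length two are active. Round each of them in a direction that does not increase $W$. This raises each $M_\theta$ by at most 8. The total increase in $M_\theta$ is thus at most $16\cdot2^h\le32\sqrt m$. Moreover, the list has been cut into at most
$$2^h+\sum_t\frac t4\le\frac32\,2^h\le3\sqrt m$$
blocks, and $\chi$ is constant on each.

We now define $\Pi$. For $b\in\{0,1\}$, keep every piece of $\Pi^b$ whose items all have value $b$. The kept pieces are disjoint and have mass 1. Add all uncovered items as singletons.

An uncovered item of value $b$ belongs to a pair of $\Pi^b$ whose items have different values, and each such pair accounts for one uncovered item. A change of value along the list accounts for at most two such pairs: one joining the two consecutive items, and the closing pair of their component. Hence at most $6\sqrt m$ singletons are added. Both bounds follow. ∎

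To round an arbitrary convex combination, we apply Lemma 4.4 to many copies of the items at once. The errors then form a geometric series.

**Lemma 4.5.** *Let $\Pi^1,\dots,\Pi^k$ be divisions of the same $m\ge1$ items, whose classes have truncated costs at most $\varphi$. Let $y_1,\dots,y_k\ge0$ be rationals with sum 1. In polynomial time one can find a division $\Pi$ such that, for all $\theta$,*
$$N_\theta(\Pi)\le\sum_iy_iN_\theta(\Pi^i)+140\sqrt m,\qquad g(\Pi)\le\sum_iy_i\,g(\Pi^i)+140\varphi\sqrt m .$$

*Proof.* Let $H$ be the least power of two with $H\ge km$. Form a list with $\lfloor Hy_i\rfloor$ copies of each $\Pi^i$, and complete it to length $H$ with fewer than $k$ further copies of $\Pi^1$. A division has at most $m$ pieces. The averages of $N_\theta$ and $g$ over this list therefore exceed the weighted sums in the statement by at most 1 and $\varphi$, respectively.

Suppose that the current list has $2t$ divisions. Take $t$ disjoint copies of the items, each copy with its own classes. Each half of the list defines one division of these $tm$ items. Apply Lemma 4.4 to the two divisions, and read the result as a list of $t$ divisions of the original items. The average of $N_\theta$ increases by at most $40\sqrt{tm}/t=40\sqrt{m/t}$. The average of $g$ increases by at most $\varphi$ times this amount.

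Repeat for $t=H/2,\dots,2,1$. The total increase for $N_\theta$ is at most
$$1+40\sqrt m\sum_{i\ge0}2^{-i/2}\le140\sqrt m,$$
and the increase for $g$ is at most $\varphi$ times this bound. ∎

Rounding may split a pair in a class whose true setup cost is very large. The next lemma shows that an unnecessary piece can always be eliminated at the price of a constant number of bins, even when many items must be paired anew.

A *partial solution* is a division of $\mathcal I$ in which some pieces lie in the pool and the others lie in bins. The loads of the pieces in each bin sum to at most $d$. The *pool load* is the sum of the loads of the pieces in the pool.

**Lemma 4.6.** *Suppose that class $c$ has more than $\beta_c$ pieces in a partial solution. In polynomial time one can reduce their number by one, without opening a bin or changing the division of another class, while increasing the pool load by at most $3\cdot2^{-j(c)}d$.*

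*Proof.* If $j(c)\ge1$, the class fits in one bin, so it currently consists of two singletons. Replace them by their union and put it in the pool. Its load is at most $2^{-j(c)}d$.

Let $j(c)=0$. The current matching of the class is not maximum, so we can find an augmenting path
$$u_0,\ v_1,u_1,\ v_2,u_2,\ \dots,\ v_t,u_t,\ v_{t+1}.$$
Here $u_0$ and $v_{t+1}$ are singletons, each $\{v_i,u_i\}$ is a current pair, and each $\{u_{i-1},v_i\}$ is a piece. Whenever $\{u_{i-2},v_i\}$ is a piece, shorten the path by deleting $v_{i-1}$ and $u_{i-1}$. We may therefore assume that
$$s_c+w(u_{i-2})+w(v_i)>d\qquad\text{for }2\le i\le t.$$

Let $\delta_i:=d-\ell(\{v_i,u_i\})$ for $1\le i\le t$. Then $\delta_1\le d-w(u_1)$, and $\delta_i<w(u_{i-2})-w(u_i)$ for $i\ge2$. These bounds telescope to
$$\sum_{i=1}^t\delta_i\le d+w(u_0)\le2d. \tag{5}$$

Delete the singletons $u_0$ and $v_{t+1}$. For $i=1,\dots,t$ in turn, replace $\{v_i,u_i\}$ by $\{u_{i-1},v_i\}$ as follows. If the old pair is in a bin, move all other pieces of that bin to the pool, and put the new pair in its place. The moved pieces have total load at most $\delta_i$. If the old pair is in the pool, replace it there, which also adds at most $\delta_i$ to the pool load. Finally, put $\{u_t,v_{t+1}\}$ in the pool. By (5), the total increase is at most $3d$. ∎

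We can now prove the guarantee.

**Theorem 4.7.** *For every BPPS instance with $\kappa(I)\le2$, Algorithm 1 runs in deterministic polynomial time and returns a solution $\mathcal S$ with*
$$UB(\mathcal S)\le OPT(I)+O\bigl(r\sqrt{\nu(I)}\bigr).$$
*The hidden constant is absolute; in particular, it does not depend on the setup weights or costs.*

*Proof.* There are at most $n$ nonempty levels, and Step 5 makes at most $n$ iterations. The running time is therefore polynomial.

We first bound the number of bins opened in Step 4. Let $\Pi'$ be the collection of pieces packed there. By Lemma 4.5, removing the $\lceil140\sqrt{n_j}\rceil$ largest pieces of $\Pi_j$ cancels the error of level $j$ at every threshold. Summing over the levels gives
$$N_\theta(\Pi')\le\sum_\Pi y_\Pi N_\theta(\Pi)\qquad\text{for all }\theta. \tag{6}$$

Regard each piece $Q$ of a configuration $K$ as a *slot* of size $\ell(Q)$ and mass $x_K$. By (3) and (6), the slots of size at least $\theta$ have total mass at least $N_\theta(\Pi')$. Order the slots by non-increasing size, and give the $i$-th unit of mass to the $i$-th largest piece of $\Pi'$. Every piece receives mass 1 from slots at least as large as itself. Split each configuration into fractional copies in which each slot serves at most one piece. This gives a Gilmore–Gomory solution for $\Pi'$ of value at most $\sum_Kx_K$.

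By Lemma 4.2, $\sum_cg_cq_c^\star\le6r\sum_j2^{-j}n_j\le48r\nu$. Together with (4) and Step 1, this gives $\sum_Kx_K\le49\nu+1$. By Theorem 2.1, Step 4 opens at most $\sum_Kx_K+O(\log^2(\nu+2))$ bins.

For a partial solution with division $\Pi$, $B$ bins and pool load $V$, define
$$\Phi:=rB+\frac{2rV}{d}+g(\Pi).$$
After Step 4, Lemma 4.2 and Lemma 4.5, applied with $\varphi=6r2^{-j}$ at level $j$, give
$$\frac Vd\le\sum_j141\cdot2^{-j}\sqrt{n_j}=O(\sqrt\nu),\qquad\sum_jg(\Pi_j)\le\sum_\Pi g(\Pi)y_\Pi+O(r\sqrt\nu).$$
At this point, therefore, $\Phi\le LP+O(r\sqrt\nu)$.

An iteration of Step 5 treats a class with $g_c=6r2^{-j(c)}$. It lowers $g(\Pi)$ by this amount and, by Lemma 4.6, raises $2rV/d$ by at most the same amount. Thus $\Phi$ does not increase.

After Step 5, every class with $f_c>g_c$ has exactly $\beta_c$ pieces. The true setup cost is hence at most $g(\Pi)+F$. In Step 6, all but at most one of the new bins are more than half full, so at most $2V/d+1$ bins are opened. Using (4), we conclude that
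$$UB(\mathcal S)\le\Phi+r+F\le LP+F+O(r\sqrt\nu)\le OPT(I)+O(r\sqrt\nu).\qquad∎$$

We always have $OPT(I)\ge r\nu$, with equality when setup costs are zero. The two main theorems can therefore be stated as a ratio.

**Corollary 4.8.** *On instances with $\kappa\le2$, the ratio $1+O(1/\sqrt\nu)$ is attainable in polynomial time. The ratio $1+\gamma/\sqrt\nu$ is not, unless P = NP.*

## 5. Conclusions

When no three items of a class fit together, the factor 2 of the two-phase algorithm can be replaced by an additive error of $O(r\sqrt\nu)$. Unless P = NP, this error can be improved only by a constant factor. Either small uniform setup weights or unit setup costs suffice for the lower bound. Together with Proposition 2.3, and assuming P ≠ NP, the infimum of the exponents $\alpha$ for which an error $O(r\nu^\alpha)$ is attainable is $0$ for $\kappa=1$, is $1/2$ for $\kappa\le2$, and is at least $1$ for $\kappa\le3$.

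Our reduction uses exponentially large weights to separate the scales of different edges. It therefore does not exclude a smaller error in pseudo-polynomial time, and the optimal error for $\kappa\le2$ with polynomially bounded capacity remains open. It would also be interesting to determine the optimal additive error for unit-weight items, where $\kappa$ is unbounded but every class is again easy to pack on its own.

## Appendix A. Notation summary

| Symbol | Description |
|---|---|
| $d,\ r,\ w_i,\ s_c,\ f_c$ | Capacity, bin cost, item weight, setup weight, setup cost |
| $\ell(S)$ | Load of $S$, including setup weights |
| $\nu$ | Least number of bins in an optimal solution |
| $\kappa$ | Largest number of items of one class that fit together |
| $p,\ q,\ \tau(G)$ | Numbers of vertices and edges of $G$; minimum size of a vertex cover |
| $a_i,\ b_i,\ \sigma(j,i)$ | Main items of a vertex class; room of $\{a_j,b_i\}$ |
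| $P$ | Number of fillers in $I_G$ |
| $\Pi,\ N_\theta(\Pi)$ | A division; number of its pieces of load at least $\theta$ |
| $\beta_c,\ q_c^\star$ | Least number of pieces of class $c$; number used by $\mathcal S^\star$ |
| $j(c),\ n_j$ | Level of class $c$; number of items at level $j$ |
| $g_c,\ F$ | Truncated setup cost; $\sum_c(f_c-g_c)\beta_c$ |
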